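# A Sharp Quadratic Threshold for Error-Free Memory Scaffolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The MESH model of content-addressable memory attaches patterns to the fixed points of a scaffold, built from a $k$-hot label layer of size $N_L$ and a randomly driven hidden layer of size $N_H$. A linearized calculation by Sharma, Chandra and Fiete suggested that about $ck$ hidden neurons stabilize all label states. We determine the critical size of the actual nonlinear network, with its leading constant, for large $k$ and every label density up to one half. For sparse labels it is $(2\pi+o(1))\,k^2\log(N_L/k)$. We also find the radius of the smallest basin of attraction. The quadratic cost is not caused by Hebbian learning: over a wide range of large $N_L$, the best possible return weights have the same threshold. Nor is it caused by random wiring: up to logarithms, it applies to every robust scaffold with $N_L\ge k^3$ whose forward synapses take boundedly many values, whatever the hidden nonlinearity.

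## 1. Introduction

A content-addressable memory retrieves a stored item from a corrupted cue. In the network of Hopfield (1982), one set of synapses both holds the items and corrects errors, and overloading it destroys both functions. Sharma, Chandra and Fiete (2022) separated the two in Memory Scaffold with Heteroassociation (MESH). Errors are corrected by a fixed scaffold, and content is linked to the scaffold states afterwards.

The guarantees of MESH rest on its scaffold theorem (their Theorem 4.1). It states that all $\binom{N_L}{k}$ label states are fixed points once $N_H$ exceeds a critical size, and that this size approaches $ck$ for $N_L\gg k\gg1$, with $c$ set by the permitted error. The derivation drops the sign nonlinearity. It then computes the probability that one active neuron beats one inactive neuron in one state. The result cannot be the size at which every state is exactly stable, since distinct labels need distinct hidden states and so $N_H\ge\log_2\binom{N_L}{k}$.

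Here we find that size, keeping both the nonlinearity and the true Hebbian weights. Section 2 reviews earlier work, and Section 3 presents the threshold. Section 4 allows arbitrary return weights. Section 5 also allows designed forward weights and arbitrary nonlinearities. All proofs are in the Appendix.

## 2. Existing Analyses Do Not Locate the Critical Size

If the return weights are the transpose of the Gaussian projection, one scaffold update is the linear estimator of one-bit compressed sensing (Plan, Vershynin and Yudovina, 2017). Mazumdar and Sangwan (2025) show that it recovers a given $k$-hot vector from $O(k\log N_L)$ measurements. A union bound in their argument gives $O(k^2\log(N_L/k))$ for all vectors at once. Their lower bound has order $k\log(N_L/k)$, which leaves a factor $k$ open.

Quadratic lower bounds are known for two special kinds of hidden layer. For OR units, the theory of superimposed codes gives order $k^2\log N_L/\log k$ (Kautz and Singleton, 1964; D'yachkov and Rykov, 1982). For linear units with arbitrary real weights, Garg, Kleinberg and Peng (2026) prove a bound of the same order when $N_L\gtrsim k^3$. Li et al. (2026) obtain sharp constants for linear Gaussian codes and a random input. None of these results covers the sign units of MESH.

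Nonlinearity can change the answer. If the hidden state may be any function of the label state, dimension $O(k\log(N_L/k))$ suffices for top-$k$ retrieval with optimal margin (Bangachev et al., 2026). A quadratic lower bound must therefore use the fact that each hidden neuron sums its inputs.

The successor of MESH, Vector-HaSH (Chandra et al., 2025), replaces the $k$-hot labels by a modular grid code. Our results concern the full set of $k$-hot states.

## 3. The MESH Scaffold Has a Sharp Quadratic Threshold

Identify a label state with its active set $S$, where $|S|=k$ and $2\le k\le N_L/2$. Write $W=W_{HL}$ and $V=W_{LH}$, and let $V_i$ be row $i$ of $V$. The hidden state is $h(S)=\operatorname{sgn}(W1_S)$, and the next label state is $\operatorname{Top}_k[Vh(S)]$. In MESH the entries of $W$ are independent standard Gaussians and
$$V=\binom{N_L}{k}^{-1}\sum_S 1_S\,h(S)^{T}.\tag{1}$$

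We call $S$ *stable* if $(V_i-V_j)\cdot h(S)>0$ for all $i\in S$ and $j\notin S$. When all states are stable, the *margin* is
$$\gamma=\min_{S,\ i\in S,\ j\notin S}\frac{(V_i-V_j)\cdot h(S)}{\|V_i-V_j\|_2}.$$
It is the largest Euclidean radius within which every perturbation of every hidden state is corrected in one step.

We first record the sense in which the linear law holds for the nonlinear network. This is the Hebbian counterpart of the estimate of Mazumdar and Sangwan.

**Proposition 3.1.** *In MESH, for each $S$, $i\in S$ and $j\notin S$,*
$$\Pr[(V_i-V_j)\cdot h(S)\le0]\le e^{-N_H/(18k)}.$$

Thus $ck$ neurons make a single comparison reliable, and $18k\log(kN_L/\delta)$ neurons leave an expected fraction at most $\delta$ of the states unstable (proof in Appendix B.1).

The worst state is governed by a Gaussian maximum. Put
$$r=k-1,\qquad n=N_L-2,\qquad d=\frac rn,\qquad \rho_d(t)=1-\frac{(1+d)(1-t)}{(1-d)(1+2d)}.$$
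Let $(G_T)$ be the centered Gaussian process on the $r$-subsets of an $n$-set with covariance
$$\mathbb E\,G_TG_{T'}=\frac2\pi\arcsin\rho_d\!\left(\frac{|T\cap T'|}{r}\right),$$
and let $\Gamma=\mathbb E\max_TG_T$. Define
$$N_H^{crit}=\pi\sqrt{1-d^2}\;k\,\Gamma^2.$$

**Theorem 3.2.** *Let $k\to\infty$, with any $N_L\ge2k$. Then $N_H^{crit}=\Theta(k^2\log(N_L/k))$, and*
$$N_H^{crit}=(2\pi+o(1))\,k^2\log(N_L/k)\qquad\text{if }k/N_L\to0.$$
*For each fixed $\varepsilon>0$, the following hold in MESH with probability tending to one.*

*(a) If $N_H\ge(1+\varepsilon)N_H^{crit}$, all $\binom{N_L}{k}$ states are stable.*

*(b) If $N_H\le(1-\varepsilon)N_H^{crit}$, some state is not stable.*

*(c) If $N_H/N_H^{crit}\to\alpha\in(1,\infty)$, then $\gamma=(\sqrt\alpha-1+o(1))\,\Gamma$.*

The proof is in Appendix B. At fixed label density the critical size is $\Theta(N_L^2)$. An error-free MESH scaffold of that density therefore has $\exp(\Theta(\sqrt{N_H}))$ states at threshold, rather than $\exp(\Theta(N_H))$.

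Noise does not move the threshold. Suppose each hidden bit flips independently with a fixed probability $\eta<1/2$. By Hoeffding's inequality, any given state is lost with probability at most $kN_Le^{-(1-2\eta)^2\gamma^2/2}$. This tends to zero in case (c).

## 4. Optimal Return Weights

One might hope to lower the threshold by replacing (1) with pseudoinverse learning or with training to convergence. The next result covers every learning rule and assumes no margin.

**Theorem 4.1.** *Let $W$ be standard Gaussian and fix $\varepsilon>0$. Let $k\to\infty$ with $N_L\ge k^4$ and $\log\log N_L=o(k)$. If*
$$N_H\le(2\pi-\varepsilon)\,k^2\log(N_L/k^3),$$
*then with probability tending to one no real matrix $V$ makes all states stable.*

The proof is in Appendix C. Throughout this range the Hebbian rule is within a factor $4+o(1)$ of optimal. If also $\log N_L/\log k\to\infty$, Theorems 3.2 and 4.1 match, so Hebbian learning attains the optimal leading constant.

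## 5. Designed Projections and Arbitrary Nonlinearities

We now let both weight matrices be designed. Hidden neuron $a$ may compute $h_a(S)=\phi_a((W1_S)_a)$ for any function $\phi_a:\mathbb R\to\mathbb R$.

**Theorem 5.1.** *Let $k\ge2$ and $N_L\ge k^3$. Suppose each row of $W$ takes at most $q$ distinct values, $\|h(S)\|_2\le R$ for all $S$, and all states are stable with margin $\gamma$. Then, for an absolute constant $c>0$,*
$$N_H\ \ge\ \frac{c\,k^2\log N_L}{q\,\log k\,\log^2(3R/\gamma)}.$$

The proof is in Appendix D. The margin enters only through a logarithm. For sign units $R=\sqrt{N_H}$, and either of two mild conditions supplies enough margin:

- If every state is recovered with probability at least $2/3$ under independent Gaussian hidden noise of variance $\sigma^2$, then $\gamma\ge0.4\sigma$.
- If $V$ has integer entries bounded by $K$, then $\gamma\ge1/(2K\sqrt{N_H})$.

When $1/\sigma$ or $K$ is polynomial in $k$, and $k^3\le N_L\le e^k$, the theorem gives $N_H=\Omega\big(k^2\log N_L/(q\log^3k)\big)$.

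For bounded $q$ this is tight up to the factor $\log^3k$. There are systems of $O(k^2\log N_L)$ pools of labels in which, for every $k$-set $S$, each $j\notin S$ lies in a pool that misses $S$ (Du and Hwang, 2000). Give each pool a sign neuron with weight $k$ on its members and $-1$ elsewhere. Let $V_i$ average the neurons whose pools contain $i$. Active labels then score $1$ and inactive labels at most $1-2/N_H$, so $q=2$ and $\gamma\ge1/N_H$.

## 6. Discussion

The MESH scaffold has three scales. Order $k$ hidden neurons suffice for a typical comparison, and order $k\log N_L$ for a typical state. Stabilizing every state takes order $k^2\log(N_L/k)$. Within the settings studied here, a scaffold of nearly linear size must give up some $k$-hot states.

Two questions remain open. We do not know the leading constant for optimal return weights when $N_L$ is polynomial in $k$. We also do not know whether designed forward weights of unlimited precision can beat the quadratic law.

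## References

Alon, N. Problems and results in extremal combinatorics I. *Discrete Mathematics* 273, 2003.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Chandra, S., Sharma, S., Chaudhuri, R., and Fiete, I. Episodic and associative memory from spatial scaffolds in the hippocampus. *Nature*, 2025.

Chatterjee, S. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2013.

Du, D.-Z. and Hwang, F. K. *Combinatorial Group Testing and Its Applications*, 2nd ed. World Scientific, 2000.

D'yachkov, A. G. and Rykov, V. V. Bounds on the length of disjunctive codes. *Problems of Information Transmission* 18, 1982.

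Freedman, D. A. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Hopfield, J. J. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

Kautz, W. and Singleton, R. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

Li, X., Lin, L., Shi, D., Jiang, J., Gao, J., and Han, A. The ball and the box: two geometries of computation in superposition. arXiv:2610.11744, 2026.

Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 2005.

Mazumdar, A. and Sangwan, N. Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008, 2025.

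Montgomery-Smith, S. J. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

Plan, Y., Vershynin, R., and Yudovina, E. High-dimensional estimation with geometric constraints. *Information and Inference* 6, 2017.

Sharma, S., Chandra, S., and Fiete, I. R. Content addressable memory without catastrophic forgetting by heteroassociation with a fixed scaffold. *ICML*, 2022. arXiv:2202.00159.

# Appendix

Appendix A collects probabilistic tools. Appendix B treats the Hebbian scaffold, Appendix C arbitrary return weights, and Appendix D designed scaffolds.

We abbreviate $N=N_L$, $m=N_H$, $w_a(T)=\sum_{l\in T}W_{al}$ and $T+i=T\cup\{i\}$. The *overlap* of two $r$-sets is $t=|T\cap T'|/r$. The letters $c,C$ denote positive constants that may change between lines, and $\Phi$ is the standard normal distribution function.

## A. Tools

Besides the inequalities of Hoeffding, McDiarmid and Sudakov–Fernique, we use three standard facts.

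**Sheppard's formula.** Centered jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\pi^{-1}\arccos\rho$. If their variances are bounded below, shifting their means by $o(1)$ changes this probability by $o(1)$. We also note that, by concavity,
$$\tfrac4\pi\arccos t\ge2(1-t)\qquad(0\le t\le1).\tag{2}$$

**Freedman's inequality** (1975). If martingale differences are bounded by $K$ and their conditional variances sum to at most $v$, their sum has absolute value at least $x$ with probability at most $2\exp(-x^2/(2v+2Kx/3))$.

**Gaussian maxima.** Let $\omega(b)$ be the expected maximum of $b\ge2$ independent standard Gaussians. Then $\omega(b)\ge c\sqrt{\log b}$, $\omega(b)\sim\sqrt{2\log b}$, and the maximum has variance at most one. For independent standard Gaussians $g_l$ on at least $rb$ labels, put $g_T=r^{-1/2}\sum_{l\in T}g_l$. Choosing the best label in each of $r$ blocks gives
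$$\mathbb E\max_Tg_T\ge\sqrt r\,\omega(b),\qquad\text{while}\qquad\mathbb E(g_T-g_{T'})^2=2(1-t).\tag{3}$$

The next lemma combines the smooth-maximum interpolations of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

**Lemma A.1.** *Let $X=\sum_aX_a$ be a sum of independent, centered, bounded random vectors in $\mathbb R^P$, and let $B=\sum_a\mathbb E\|X_a\|_\infty^3$. Let $G$ be a centered Gaussian vector in $\mathbb R^P$, and let $\Delta\ge0$. If*
$$\mathbb E(X(y)-X(z))^2\ge\mathbb E(G(y)-G(z))^2-\Delta\quad\text{for all coordinates }y,z,$$
*then*
$$\mathbb E\max X\ge\mathbb E\max G-C\sqrt{\Delta\log P}-C(B\log^2P)^{1/3}.$$
*The statement also holds with $X$ and $G$ exchanged in both displays.*

*Proof.* Let $F(x)=\beta^{-1}\log\sum_ye^{\beta x_y}$, so that $0\le F(x)-\max x\le\beta^{-1}\log P$. The gradient $p$ of $F$ is a probability vector. Its Hessian is $\beta(\operatorname{diag}p-pp^T)$, and the absolute values of its third derivatives sum to at most $6\beta^2$. For a covariance matrix $\Sigma$,
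$$\langle\Sigma,\nabla^2F\rangle=\frac\beta2\sum_{y,z}p_yp_z(\Sigma_{yy}+\Sigma_{zz}-2\Sigma_{yz}).$$

Take $G$ independent of $X$ and set $Z_\theta=\sqrt\theta X+\sqrt{1-\theta}\,G$. Expand $\nabla F(Z_\theta)$ about $Z_\theta-\sqrt\theta X_a$, which is independent of $X_a$, and then move the Hessian back to $Z_\theta$. This gives
$$\mathbb E\,X_a\cdot\nabla F(Z_\theta)=\sqrt\theta\,\mathbb E\langle\operatorname{Cov}X_a,\nabla^2F(Z_\theta)\rangle+O(\theta\beta^2\,\mathbb E\|X_a\|_\infty^3).$$
Together with Gaussian integration by parts, it yields
$$\frac d{d\theta}\mathbb EF(Z_\theta)=\tfrac12\mathbb E\langle\operatorname{Cov}X-\operatorname{Cov}G,\nabla^2F(Z_\theta)\rangle+O(\beta^2B)\ge-\frac{\beta\Delta}4-C\beta^2B.$$
Integrate over $[0,1]$ and take $\beta=\min\{(\log P/\Delta)^{1/2},(\log P/B)^{1/3}\}$. The exchanged hypothesis bounds the same derivative from above. ∎

## B. Theoretical Results on the Hebbian Scaffold

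### B.1. Each Hidden Neuron Contributes Equal Mean and Second Moment

Fix labels $i\ne j$, and let $T$ range over the $r$-subsets of the other $n$ labels. Let $A_{ai}$ and $A_{aj}$ be the averages over $T$ of $h_a(T+i)$ and $h_a(T+j)$. Put
$$u_a=\tfrac12(A_{ai}-A_{aj}),\qquad Y_a(T)=u_a\,h_a(T+i),\qquad s=\mathbb Eu_a^2.$$
States containing both or neither of $i,j$ cancel in $V_i-V_j$. So $V_i-V_j$ is a positive multiple of $u$, and $i$ beats $j$ in the state $T+i$ exactly when $\sum_aY_a(T)>0$.

The vectors $Y_a$ are independent and identically distributed. Also, $|Y_a(T)|=|u_a|\le1$ is the fraction of sets $T'$ for which $-w_a(T')$ lies between $W_{ai}$ and $W_{aj}$.

By symmetry $\mathbb EY_a(T)$ does not depend on $T$, so it equals $\mathbb E[u_aA_{ai}]$. Exchanging $i$ and $j$ shows that this equals $-\mathbb E[u_aA_{aj}]$. Averaging the two expressions gives
$$\mathbb EY_a(T)=\mathbb EY_a(T)^2=s.\tag{4}$$

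*Proof of Proposition 3.1.* Sheppard's formula gives $\mathbb E|u_a|=\pi^{-1}\arccos(1-1/k)\ge\pi^{-1}\sqrt{2/k}$. Hence $s\ge2/(\pi^2k)$. Since $e^x\le1+x+(e-2)x^2$ for $|x|\le1$, equation (4) gives
$$\mathbb Ee^{-Y_a(T)}\le1-(3-e)s\le e^{-1/(18k)}.$$
Multiply over $a$ and apply Markov's inequality. ∎

### B.2. The Interference Has an Arcsine Covariance

We first check that the process $G$ exists. Write $\rho_d(t)=\kappa(t-d)+d/(1+2d)$, where $\kappa=(1+d)/((1-d)(1+2d))\ge1$. The kernel $t-d$ is the Gram matrix of the vectors $(1_T-d\mathbf 1)/\sqrt r$. So $\rho_d$ is the correlation of a Gaussian process, and $\frac2\pi\arcsin\rho_d$ is the covariance of its signs.

Let $L=\log\binom nr$. Then $L=\Theta(k\log(N/k))$, and $\log N=o(L)$ as $k\to\infty$. Each $G_T$ has unit variance, so $\Gamma\le\sqrt{2L}$. Since $\rho_d(t)\le t$, inequality (2) gives
$$\mathbb E(G_T-G_{T'})^2=\tfrac4\pi\arccos\rho_d(t)\ge2(1-t).$$
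By Sudakov–Fernique and (3), $\Gamma\ge\sqrt r\,\omega(\lfloor n/r\rfloor)$. Hence $\Gamma^2=\Theta(L)$, and $\Gamma^2\sim2k\log(N/k)$ when $k/N\to0$. This proves both estimates of $N_H^{crit}$ in Theorem 3.2.

**Lemma B.1.** *As $k\to\infty$, uniformly in $N\ge2k$ and in $T,T'$,*
$$s=\frac{1+o(1)}{\pi k\sqrt{1-d^2}},\qquad\mathbb E|u_a|^3=O(k^{-3/2}),$$
$$\mathbb E(Y_a(T)-Y_a(T'))^2=s\left[\mathbb E(G_T-G_{T'})^2+o(1)\right].$$

*Proof.* Draw independent uniform $r$-sets $T_1,T_2,T_3$ and put $\xi_b=-w_a(T_b)/\sqrt r$. Let $I$ be the interval with endpoints $W_{ai}/\sqrt r$ and $W_{aj}/\sqrt r$. Then
$$\mathbb E|u_a|^p=\Pr[\xi_1,\dots,\xi_p\in I]\qquad(p=2,3),$$
$$\mathbb E(Y_a(T)-Y_a(T'))^2=4\Pr[\xi_1,\xi_2\in I,\ h_a(T+i)\ne h_a(T'+i)].$$

We discard an event of probability $O(e^{-\sqrt r/2})$, so that two conditions hold. First, $|W_{ai}|,|W_{aj}|\le r^{1/4}$. Second, the overlap of each $T_b$ with $T$, with $T'$ and with each other $T_{b'}$ is within $r^{-1/4}$ of $d$. The second uses Hoeffding's bound for sampling without replacement. Now condition on the sets and on $W_{ai},W_{aj}$.

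The vector $(\xi_1,\xi_2,\xi_3)$ is Gaussian, and its covariance has least eigenvalue at least $1-d-o(1)\ge1/3$. Its density is therefore bounded, which gives $\mathbb E|u_a|^3=O(\mathbb E|I|^3)=O(k^{-3/2})$. On $I^2$ the density of $(\xi_1,\xi_2)$ is $(2\pi\sqrt{1-d^2})^{-1}+o(1)$. Since $\mathbb E|I|^2=2/r$, the formula for $s$ follows.

Condition further on a value of $(\xi_1,\xi_2)$ in $I^2$. The pair $(w_a(T+i),w_a(T'+i))/\sqrt r$ is then Gaussian with means $o(1)$. Its variances and its covariance are
$$1-\frac{2d^2}{1+d}+o(1)\qquad\text{and}\qquad t-\frac{2d^2}{1+d}+o(1).$$
The variances are at least $2/3-o(1)$, and the correlation is $\rho_d(t)+o(1)$. By Sheppard's formula and the uniform continuity of $\arccos$, the signs differ with probability $\pi^{-1}\arccos\rho_d(t)+o(1)$. This gives the last claim. ∎

### B.3. The Worst State Sets the Threshold

*Proof of Theorem 3.2(a)–(c).* For the pair $(i,j)$ let
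$$Z_m=\max_T\sum_{a=1}^m(s-Y_a(T)).$$
All comparisons of an active $i$ with an inactive $j$ succeed exactly when $Z_m<ms$. By Lemma B.1,
$$ms=(1+o(1))\,\Gamma^2\,m/N_H^{crit}.\tag{5}$$

*The mean.* Apply Lemma A.1 in both directions to $X_a=(s-Y_a)/\sqrt{ms}$, which is centered by (4). Here $\log P=L$, and Lemma B.1 gives $\Delta=o(1)$ and $B=O(m^{-1/2})$. The error is $o(\sqrt L)+O(\sqrt L\,(L/m)^{1/6})$. Thus
$$\mathbb EZ_m=(1+o(1))\,\Gamma\sqrt{ms}\qquad\text{uniformly for }m\ge L\sqrt k.\tag{6}$$

*The fluctuations.* Reveal the rows of $W$ one at a time. The Doob martingale of $Z_m$ has differences bounded by $|u_a|+\mathbb E|u_a|\le2$, each with conditional variance at most $4s$. So $\operatorname{Var}Z_m\le4ms$. If $m\ge N_H^{crit}$, then $ms\ge cL$, and Freedman's inequality gives
$$\Pr\left[|Z_m-\mathbb EZ_m|\ge\eta\sqrt{msL}\right]\le2e^{-c\eta^2L}\qquad(0<\eta<1).$$
The multiplicative Chernoff bound gives the same estimate for the event $|\,\|u\|_2^2-ms\,|\ge\eta\,ms$.

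*Parts (a) and (c).* Since $\log N=o(L)$, we may let $\eta\to0$ slowly and take a union bound over all ordered pairs $(i,j)$. With probability tending to one, every pair satisfies
$$Z_m=(1+o(1))\,\Gamma\sqrt{ms},\qquad\|u\|_2=(1+o(1))\sqrt{ms}.$$
With (5), this gives $Z_m<ms$ in case (a). In case (c) it gives $(ms-Z_m)/\|u\|_2=(\sqrt\alpha-1+o(1))\Gamma$ for every pair, and $\gamma$ is the minimum of these quantities.

*Part (b).* One pair suffices. We consider three ranges of $m$.

If $L\sqrt k\le m\le(1-\varepsilon)N_H^{crit}$, then (5) and (6) give $\mathbb EZ_m-ms\ge c\varepsilon\sqrt{msL}$. By Chebyshev's inequality, $\Pr[Z_m\le ms]=O(1/L)$.

If $L\le m<L\sqrt k$, let $p=\lceil L\sqrt k/m\rceil$, so that $pm\le2L\sqrt k$. The maximum is subadditive, so (6) gives
$$\frac{\mathbb EZ_m}{ms}\ge\frac{\mathbb EZ_{pm}}{pms}\ge ck^{1/4}.$$
Since $ms\ge c$, Chebyshev's inequality gives $\Pr[Z_m\le ms]=O(k^{-1/2})$.

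If $m<L$, then $2^m<\binom Nk$. Two label states share a hidden state, and they cannot both be stable. ∎

## C. No Return Weights Stabilize All States Below the Bound

We show that the states containing label 1 but not label 2 cannot be linearly separated from those containing label 2 but not label 1. The splitting of a vector into large and small coordinates follows Montgomery-Smith (1990). Its use together with a net follows the work of Litvak et al. (2005) on random polytopes.

*Proof of Theorem 4.1.* Extra hidden neurons can be given zero return weight, so we may assume $\varepsilon<2\pi$ and $m=\lfloor(2\pi-\varepsilon)k^2\Lambda\rfloor$, where $\Lambda=\log(N/k^3)\ge\log k$. Constants in this proof may depend on $\varepsilon$.

*Step 1: setup.* From the labels other than 1 and 2, form $M=\lceil m\log^2m\rceil$ disjoint groups of $rb$ labels, where $b=\lfloor(N-2)/(Mr)\rfloor$. Then $\log b\sim\Lambda$, and $L':=\log\binom{rb}r\sim k\Lambda$.

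Condition on columns 1 and 2 of $W$. For $i\in\{1,2\}$ and an $r$-subset $T$ of a group, $h(T+i)$ has mean $\mu^i$, where $\mu^i_a=2\Phi(W_{ai}/\sqrt r)-1$. Put $\nu=(\mu^1-\mu^2)/2$, so that $|\nu_a|\le|W_{a1}-W_{a2}|/\sqrt{2\pi r}$.

With probability tending to one, $\|\nu\|_2^2\le(1+o(1))m/(\pi k)$, and all entries of the two columns have size at most $2\sqrt{\log m}=o(\sqrt k)$. We may therefore assume, with $\varepsilon_1=\varepsilon/(8\pi)$, that
$$\|\nu\|_2\le(1-\varepsilon_1)\sqrt{2L'},\qquad\max_{a,\ i\le2}|W_{ai}|/\sqrt r=o(1).\tag{7}$$
In particular $\|\mu^i\|_\infty$ and $\|\nu\|_\infty$ are $o(1)$.

For $U\in\mathbb R^m$, with $T$ ranging over the $r$-subsets of one group, define
$$\Psi_i(U)=\mathbb E\max_T\ U\cdot(h(T+i)-\mu^i).$$
As a function of one coordinate of $U$, this is convex, and by Jensen's inequality it is smallest at zero. So moving coordinates toward zero cannot increase $\Psi_i$.

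*Step 2: small coordinates.* Fix a small $\eta>0$ and let $\ell=\lceil L'/\eta^2\rceil$, which is less than $m$ for large $k$. Let $A$ index the $\ell$ coordinates of $U$ of largest magnitude. Obtain $U'$ from $U$ by reducing their magnitudes to the smallest one among them. Then $\|U'\|_\infty\le\eta\|U'\|_2/\sqrt{L'}$.

By Sheppard's formula, (2) and (7),
$$\mathbb E(h_a(T+i)-h_a(T'+i))^2\ge2(1-t)-o(1)$$
uniformly in $a,T,T'$. Apply Lemma A.1 to $X_a(T)=U'_a(h_a(T+i)-\mu_a^i)$ and the Gaussian process $\|U'\|_2\,g_T$. Here $\Delta=o(\|U'\|_2^2)$ and $B\le8\eta\|U'\|_2^3/\sqrt{L'}$. With (3), we obtain
$$\Psi_i(U)\ge\Psi_i(U')\ge(1-C\eta^{1/3}-o(1))\sqrt{2L'}\,\|U'\|_2\ge(1-\varepsilon_1/2)\sqrt{2L'}\,\|U'\|_2,\tag{8}$$
once $\eta$ is fixed small enough.

*Step 3: large coordinates.* Let $\sigma_a\in\{-1,1\}$ be the sign of $U_a$. Let $v$ be the unit vector equal to $\sigma_a/\sqrt\ell$ on $A$ and zero elsewhere. Divide the group into $r$ blocks of $b$ labels. Form $T$ by taking from each block the column of $W$ with the largest inner product with $v$.

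This choice does not involve the components orthogonal to $v$. Hence $W1_T=\xi v+\sqrt r\,g^\perp$, where $g^\perp$ is a standard Gaussian on $v^\perp$ independent of $\xi$. The variable $\xi$ has mean $r\omega(b)$ and variance at most $r$. So $\xi\ge r\sqrt{\log b}$ with probability $1-o(1)$.

Given such a $\xi$, for each $a\in A$ the variable $\sigma_aw_a(T+i)/\sqrt r$ is Gaussian with variance at most one. Its mean is at least $\sqrt{r\log b/\ell}-o(1)=\eta-o(1)$. Therefore $\mathbb E\,\sigma_a(h_a(T+i)-\mu^i_a)\ge2\Phi(\eta)-1-o(1)$. Writing $U_A$ for $U$ with the coordinates outside $A$ set to zero,
$$\Psi_i(U)\ge\Psi_i(U_A)\ge c\|U_A\|_1.\tag{9}$$

*Step 4: all directions at once.* By (7), (8) and (9), uniformly in $U$,
$$|U\cdot\nu|\le\|U'\|_2\|\nu\|_2+\|U_A\|_1\|\nu\|_\infty\le\left(\frac{1-\varepsilon_1}{1-\varepsilon_1/2}+o(1)\right)\Psi_i(U).$$
Also $\|U\|_2\le\|U'\|_2+\|U_A\|_1\le C\Psi_i(U)$. So there is a constant $c_0>0$ with
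$$\Psi_i(U)\ge|U\cdot\nu|+c_0\qquad\text{for all unit vectors }U.$$

Let $\widehat\Psi_i(U)$ be the average, over the $M$ groups, of the maximum whose expectation defines $\Psi_i(U)$. Changing row $a$ within one group changes it by at most $2|U_a|/M$. For a fixed unit $U$, McDiarmid's inequality gives
$$\Pr\left[\widehat\Psi_i(U)\le\Psi_i(U)-c_0/2\right]\le e^{-c_0^2M/8}.$$
Both functions are $2\sqrt m$-Lipschitz in $U$. The unit sphere has a net of mesh $c_0/(16\sqrt m)$ and size $e^{O(m\log m)}$, and $m\log m=o(M)$. So with probability tending to one, $\widehat\Psi_i(U)>|U\cdot\nu|$ for both $i$ and all $U\ne0$.

*Step 5: conclusion.* On this event, suppose $V$ stabilizes all states, and put $U=V_1-V_2\ne0$. Apply the last inequality to $\widehat\Psi_1(-U)$ and to $\widehat\Psi_2(U)$. This gives sets $T,T'$ avoiding labels 1 and 2 such that
$$U\cdot h(T+1)<U\cdot\frac{\mu^1+\mu^2}2<U\cdot h(T'+2).$$
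Stability makes the left side positive and the right side negative, a contradiction. ∎

## D. Finite-Precision Scaffolds Need Nearly Quadratic Size

We use the following rank bound. Its application to subcollections of labels follows Garg, Kleinberg and Peng (2026).

**Lemma D.1** (Alon, 2003, Theorem 9.3). *Let $2<\lambda<\sqrt{n_0}$. A real $n_0\times n_0$ matrix with unit diagonal, whose other entries are less than $1/\lambda$ in absolute value, has rank at least $c\lambda^2\log n_0/\log\lambda$.*

The idea of the proof is that a suitable random label looks, to each hidden neuron separately, like label $i$ with probability at least $1/\lambda$. A linear readout depends only on these marginals in expectation. Many such labels therefore drive the readout toward the value it takes when $i$ is present.

*Proof of Theorem 5.1.* For each label $l$, let $\chi(l)\in\{0,1\}^{mq}$ record, in one-hot form for each row $a$, which value $W_{al}$ takes. Fix a set $T$ of $k-1$ labels. For $l\notin T$, the activity $h_a(T+l)$ depends only on $W_{al}$. Hence
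$$h(T+l)\ \text{ is a linear function of }\ \chi(l),\qquad l\notin T.\tag{10}$$

Let $H=\log(3R/\gamma)$, which exceeds 1 because $\gamma\le R$. Stability and (10) force $\chi$ to be injective, so $mq\ge\log_2N$. This proves the theorem when $H>k/16$. Assume from now on that $H\le k/16$, and put
$$p=\lfloor k/4\rfloor,\qquad\lambda=p/H,\qquad b=\lfloor(N-2)/k\rfloor,\qquad n_0=\lfloor b/4\rfloor.$$
Since $k>16$ and $N\ge k^3$, we have $2<\lambda<k/4\le\sqrt{n_0}$ and $\log n_0\ge c\log N$. It suffices to show that $mq$ is at least the bound in Lemma D.1. Suppose it is smaller.

*Step 1: most labels can be imitated.* Say that a set $B$ *imitates* a label $i\notin B$ if
$$\chi(i)=\sum_{l\in B}c_l\chi(l)\qquad\text{with}\qquad\sum_{l\in B}|c_l|\le\lambda.$$
If $B$ does not imitate $i$, the separation theorem gives a linear functional equal to 1 at $\chi(i)$ and less than $1/\lambda$ in absolute value on $\chi(B)$.

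In any set of labels, fewer than $n_0$ members fail to be imitated by the remaining members. Otherwise, evaluating $n_0$ of these functionals at the corresponding $n_0$ vectors would give a matrix of rank at most $mq$, contradicting Lemma D.1.

Choose labels $i,j$ and $k$ blocks of $b$ labels, all disjoint, uniformly at random. By exchangeability, a given block fails to imitate $i$ with probability less than $n_0/(b+1)<1/4$. The same holds for $j$. So for some choice, at least $k/2$ blocks imitate both. Fix this choice, and fix two disjoint families $\mathcal I$ and $\mathcal J$ of $p$ such blocks.

*Step 2: imitations are mixtures.* Take a block in $\mathcal I$ and its coefficients $c_l$ for the label $i$. Summing the coordinates of $\chi$ that belong to one neuron shows that $\sum_lc_l=1$. The positive coefficients therefore sum to $1/\delta$ for some $\delta\in[1/\lambda,1]$.

Normalize the positive and negative parts of $(c_l)$ to probability distributions $\alpha^+$ and $\alpha^-$ on the block. If $\delta=1$, choose $\alpha^-$ arbitrarily. Then
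$$\mathbb E_{\alpha^+}\chi=(1-\delta)\,\mathbb E_{\alpha^-}\chi+\delta\,\chi(i).\tag{11}$$
Do the same for the blocks of $\mathcal J$, with $j$ in place of $i$.

*Step 3: the imitations accumulate.* Let $f(S)=(V_i-V_j)\cdot h(S)/\|V_i-V_j\|_2$, so that $|f|\le R$. Draw a state by taking one label independently from each of the $k$ blocks. Use $\alpha^+$ in the blocks of $\mathcal I\cup\mathcal J$, and a fixed label in every other block. Let $\bar f$ be the mean of $f$.

Let $f_z$ be the mean when the first $z$ blocks of $\mathcal I$ use $\alpha^+$ and the rest of $\mathcal I$ use $\alpha^-$, with all other blocks unchanged. Thus $f_p=\bar f$. Condition on the labels outside block $z$ of $\mathcal I$, and apply (10) and (11). This gives
$$f_z=(1-\delta_z)f_{z-1}+\delta_z\tilde f_z,$$
where $\tilde f_z$ is an average of $f$ over states in which $i$ replaces the label from that block. These states contain $i$ and not $j$, so $\tilde f_z\ge\gamma$. Hence $\gamma-f_z\le(1-\delta_z)(\gamma-f_{z-1})$. Iterating,
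$$\gamma-\bar f\le2R\,e^{-p/\lambda}.$$

The same argument, applied to $-f$ and the family $\mathcal J$, gives $\gamma+\bar f\le2R\,e^{-p/\lambda}$. Adding the two inequalities yields
$$\gamma\le2R\,e^{-H}=\tfrac23\gamma,$$
a contradiction. ∎
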